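# Universal Consistency of Hoeffding Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoeffding trees, as grown by the VFDT system, are designed to imitate the greedy decision tree that a batch learner would build from infinite data. That tree can be useless: there are noise-free concepts on which it is hardly better than a coin flip. In this paper we ask whether VFDT inherits this defect, and show that it does not unless it imitates too carefully. Let $N_k$ be the number of examples after which a leaf at depth $k$ declares a tie. If $\sum_k(\ln N_k)/N_k$ diverges, then for every distribution on $\mathbb R^d\times\{0,1\}$ the best labeling of VFDT's leaves approaches the Bayes error. The condition is exact: if $N_k$ is nondecreasing and the series converges, VFDT fails with positive probability on a noise-free concept with four attributes. The standard algorithm, with constant parameters, is on the good side of this boundary, and it becomes strongly universally consistent once new leaves inherit their parents' class counts. No random attribute selection, balance constraint or distributional assumption is needed.

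**Keywords:** Data streams, decision trees, Hoeffding trees, tie breaking, universal consistency

## 1. Introduction

A learner attached to an open-ended data stream never runs out of examples, so it matters where the learner is heading. For the VFDT decision tree learner (Domingos and Hulten, 2000; Hulten et al., 2005) the accepted answer is the *asymptotic batch tree* $DT_*$, which uses the test with highest true information gain at every node. Hulten et al. bound the disagreement between the two trees, and much later work has tried to make the imitation more faithful.

However, $DT_*$ need not be a good classifier. An endless supply of slightly useful tests can keep a greedy learner from ever trying a test whose value only appears one level further down (Devroye et al., 1996; Biau et al., 2008). For this reason, consistency theorems for impurity-based trees either restrict the concept or alter the choice of splits.

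VFDT departs from $DT_*$ in one deliberate way. When a leaf has seen enough examples without finding a clear winner, it declares a tie and splits on whichever test is ahead. Such splits fall outside the argument for the disagreement bound, yet they are common in practice (Holmes et al., 2005). We therefore ask: *how soon must ties be declared for the tree to learn every concept?* If a leaf at depth $k$ declares a tie after $N_k$ examples, the answer is

$$\sum_{k=0}^{\infty}\frac{\ln N_k}{N_k}=\infty. \tag{1}$$

The intuition is a budget. A test with no true gain sometimes wins by luck. To prevent this forever, a distribution must offer at depth $k$ a decoy with gain of order $(\ln N_k)/N_k$. But the expected total gain along a path is at most one bit, so under Condition 1 the decoys cannot be paid for.

Section 2 fixes the algorithm. Section 3 contains our first and main contribution, the proof that Condition 1 suffices for every distribution. Section 4 contains the second, a matching counterexample for every nondecreasing schedule that violates it. Section 5 contains the third, which turns these results about the tree's structure into guarantees on its predictions. Related work, open questions and conclusions follow in Sections 6 to 8.

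## 2. VFDT on an Endless Stream

The stream consists of independent draws from a distribution $\mu$ on $\mathbb R^d\times\{0,1\}$. A *test* is a set $S=\{x:x_j\le t\}$, and its *sides* are $S$ and its complement. Its *gain* $G_P(S)$ under a distribution $P$ is the mutual information, in nats, between $Y$ and $1_S(X)$. A hat denotes a quantity computed from a sample.

Table 1 shows the core of VFDT with numeric attributes, unlimited memory and no pruning. It compares empirical gains directly, as in the experiments of Hulten et al., and considers all thresholds. We allow the confidence parameter and tie threshold to depend on the depth; in the original they are constant. The choice among tests of equal empirical gain may be any measurable function of the leaf's depth, its sample and private coin flips.

**Table 1: Growing the tree.**

> **Inputs:** a block size $\Delta n\ge1$, and $\delta_k\in(0,\frac12]$, $\tau_k\in(0,\frac14]$ for $k=0,1,\dots$
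>
> Start with a single leaf, at depth 0. For each example in the stream:
>
> 1. Add it to the sample of the leaf it reaches. Let $k$ be the leaf's depth and $n$ its sample size.
> 2. Go on to the next example unless $n$ is a multiple of $\Delta n$ and the sample contains both classes and two different attribute vectors.
> 3. For each attribute, find the highest empirical gain of a test on it. Let $\hat G_1\ge\hat G_2$ be the two largest of these $d$ numbers ($\hat G_2=0$ if $d=1$).
> 4. Let $\epsilon=(\ln2)\sqrt{\ln(1/\delta_k)/(2n)}$.
> 5. If $\hat G_1-\hat G_2>\epsilon$ or $\epsilon<\tau_k$, split the leaf on a test of gain $\hat G_1$ that has examples on both sides. The new leaves start with empty samples.

**Definition 1** *The* tie size $N_k$ *is the smallest multiple $n$ of $\Delta n$ for which $\epsilon<\tau_k$ at depth $k$.*

Up to rounding, $N_k=(\ln 2)^2\ln(1/\delta_k)/(2\tau_k^2)$. Since $\epsilon>0.4/\sqrt n$, we have $N_k\ge3$. Section 3 uses only three properties of a leaf with tie size $N$.

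- **(P1)** It splits only when both classes are present, on a test of highest empirical gain with examples on both sides.
- **(P2)** If it splits after $n<N$ examples, the empirical gain exceeds $1/(3\sqrt n)$.
- **(P3)** At $n=N$, and at each later check, it splits if its sample contains both classes and two different attribute vectors.

In particular, we never assume that the Hoeffding bound is valid for information gain.

Let $\eta(x)=\mu(Y=1\mid X=x)$, and let $L^*=E\min\{\eta(X),1-\eta(X)\}$ be the Bayes error. Let $DT_t$ be the tree after $t$ examples, and let $\eta_t(x)$ be the true probability of class 1 in the leaf of $DT_t$ that contains $x$.

**Definition 2** *The* structural error *of $DT_t$ is the error of the best labeling of its leaves:*
$$L_t^*=\int\min\{\eta_t,1-\eta_t\}\,d\mu .$$

## 3. Early Ties Suffice for Every Concept

### 3.1 Measuring Progress

Draw $(X,Y)$ from $\mu$, independently of the stream, and follow it down the tree that is eventually grown. Let $A_k$ be the cell it reaches at depth $k$, and $S_k$ the test chosen there. If that leaf never splits, set $S_k=\mathbb R^d$ and $A_{k+1}=A_k$. Let $\mathcal F_k$ be generated by $S_0,A_1,\dots,S_{k-1},A_k$, and let $P_k=\mu(\cdot\mid X\in A_k)$. Almost surely every cell has positive mass, because no example falls in a side of probability zero.

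The examples that reach a leaf are independent draws from $\mu$ conditioned on its cell, and no other node uses them. By induction, given $\mathcal F_k$, the pair $(X,Y)$ has law $P_k$. Moreover, $S_k$ is conditionally independent of $(X,Y)$, and is distributed as the outcome of a depth-$k$ leaf fed from $P_k$. This remains true past the end of a finite path: by (P3), a leaf almost surely splits unless $X$ or $Y$ is constant under $P_k$, and in that case it would not split at any depth.

Gain is the wrong measure of progress, since the tests we need may have none. Instead, fix a test $B$ and let $W=(1_B(X),Y)$. Write $I_P(S;B)$ for the mutual information between $1_S(X)$ and $W$ under $P$, and set
$$I_k(B)=E[\,I_{P_k}(S_k;B)\mid\mathcal F_k\,].$$
This is the conditional expectation of the drop in the entropy of $W$ from $P_k$ to $P_{k+1}$. As $W$ takes four values, $\sum_kE\,I_k(B)\le\ln4$. Hence, almost surely,
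$$\sum_k I_k(B)<\infty\quad\text{for all tests $B$ with rational thresholds.} \tag{2}$$

### 3.2 Signal and Noise in the Information Gain

For $p,q\in[0,1]$, let $\mathrm{KL}(p\|q)$ be the divergence between the corresponding Bernoulli laws, and let
$$\rho(p,q)^2=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 .$$
The Hellinger distance $\rho$ is a metric, $\rho^2$ is convex in each argument, and $\rho(p,q)\ge|p-q|$. For a distribution $P$, write $\pi_y=P(Y=y)$ and let $P^y$ be the law of $X$ in class $y$. When both classes have positive probability, the *separation* of a test is
$$h_P(S)=\rho\big(P^0(S),P^1(S)\big).$$

The next two lemmas are forms of standard facts (see Birgé and Massart (1998) for the first, and Eicker (1979) and Jaeschke (1979) for the second). We prove the versions we need.

**Lemma 1** *We have $\mathrm{KL}(p\|q)\ge\rho(p,q)^2$. Further, with $\pi_{\min}=\min\{\pi_0,\pi_1\}>0$,*
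$$\pi_0\pi_1\,h_P(S)^2\;\le\;G_P(S)\;\le\;\big(6+2\ln(1/\pi_{\min})\big)\,\pi_0\pi_1\,h_P(S)^2 .$$

**Proof.** Let $f(x)=x\ln x-x+1$ and $r=\sqrt x$. Then $f(x)-(r-1)^2=2rf(r)\ge0$. For $r\le1$, the inequality $\ln r\le r-1$ gives $f(x)\le(2r+1)(r-1)^2\le3(r-1)^2$. For $r\ge1$ it gives
$$f(x)=(r-1)^2\ln x+2(2r-1)\ln r-(r^2-1)\le(3+\ln x)(r-1)^2 .$$
Now average over the likelihood ratio $x$ of two Bernoulli laws. This yields $\mathrm{KL}\ge\rho^2$, and also $\mathrm{KL}\le(3+\ln b)\rho^2$ when the ratio is at most $b$.

Let $q_y=P^y(S)$ and $q=\pi_0q_0+\pi_1q_1$. Then $G_P(S)=\sum_y\pi_y\mathrm{KL}(q_y\|q)$, with likelihood ratios at most $1/\pi_{\min}$. The sum $\sum_y\pi_y\rho(q_y,q)^2$ is at least $\pi_0\pi_1h_P(S)^2$, by the triangle and Cauchy–Schwarz inequalities. It is at most $2\pi_0\pi_1h_P(S)^2$, because convexity gives $\rho(q_y,q)^2\le\pi_{1-y}h_P(S)^2$. ∎

**Lemma 2** *Let $\hat F$ be the empirical distribution function of $m$ independent copies of an extended real variable with distribution function $F$. For $u\ge1$,*
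$$\Pr\Big(\sup_t\big|\sqrt{\hat F(t)}-\sqrt{F(t)}\big|>2\sqrt{u/m}\Big)\le2\log_2(2m)\,e^{-u/2}.$$

**Proof.** By the quantile transform we may take $F(t)=t$ on $[0,1]$. Then $\hat F(t)/t$ is a martingale as $t$ decreases. Let $\ell=\lfloor\log_2m\rfloor+1$, fix $t_0=2^{-i}$ with $1\le i\le\ell$, and put $v=\sqrt{u/(2mt_0)}$.

If $\sqrt{\hat F(t)}>\sqrt t+\sqrt{u/m}$ for some $t\in[t_0,2t_0]$, then $\hat F(t)/t>(1+v)^2$. This is impossible if $(1+v)^2t_0\ge1$. Otherwise, Doob's inequality for exponentials of the martingale bounds its probability by the Chernoff bound at $t_0$:
$$\exp\big(-m\,\mathrm{KL}((1+v)^2t_0\|t_0)\big)\le e^{-mt_0v^2}=e^{-u/2}.$$
A downward deviation of the same size forces $v<1$ and $\hat F(t)/t<(1-v)^2$, and obeys the same bound.

Outside these $2\ell$ events, the deviation is at most $\sqrt{u/m}$ for $t\ge2^{-\ell}$. For smaller $t$, both square roots lie in $[0,\sqrt{1/m}+\sqrt{u/m}]$ by monotonicity. ∎

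Let $D_{y,m}=\sup_S\rho(\hat P^y(S),P^y(S))$, where $\hat P^y$ is computed from the first $m$ examples of class $y$. Applying Lemma 2 to each attribute and its negative gives
$$\Pr(mD_{y,m}^2>8u)\le4d\log_2(2m)\,e^{-u/2}. \tag{3}$$
The noise in a squared separation is therefore of order $(\ln\ln m)/m$. It is essential below that this is smaller than $(\ln m)/m$.

### 3.3 Progress at a Single Leaf

Consider a leaf with tie size $N$ that is fed from $P$, and put $\lambda=\sqrt{(\ln N)/N}$. We first show that the leaf notices a separation of order $\lambda$, even though it may stop early.

**Lemma 3** *For all $a,\kappa>0$ there are $c>0$ and $N'$, depending only on $a,\kappa,d$, with the following property. Suppose $N\ge N'$, $\pi_{\min}\ge a$, and some test has separation at least $\kappa\lambda$. Then, with probability at least $c$, the leaf splits within its first $N$ examples on a test $S$ with $h_P(S)\ge c\lambda$.*

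**Proof.** Generate the leaf's examples from a sequence of labels and two independent sequences of attribute vectors, one for each class. Let $n_y$ be the number of labels $y$ among the first $N$. By Equation 3 there is $K=K(d)$ such that, for $N\ge16$ and conditionally on any labels, the following both hold with probability at least $1/2$:

1. $mD_{y,m}^2\le K\ln(2m)$ for all $m\ge1$ and both $y$;
2. $n_yD_{y,n_y}^2\le K\ln\ln N$ for each $y$ with $n_y\ge1$.

Choose $n'=n'(d)$ so that, for all $n>n'$,
$$3(6+2\ln n)\big(n^{-2/3}+2K\ln(2n)/n\big)\le\frac1{3\sqrt n}. \tag{4}$$
Require in addition that the first $n'$ labels be 0 and that $n_0,n_1\ge aN/2$. For large $N$, all these events hold together with probability at least $a^{n'}/4$. Assume that they do.

Suppose the leaf splits on $S$ after $n<N$ examples. Then $n>n'$ by (P1). The empirical separation exceeds $h_P(S)$ by at most the sum of the two errors $D_{y,m}$, taken at $m=n\hat\pi_y$. So (P2), Lemma 1 and event 1 give
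$$\frac1{3\sqrt n}<\hat G(S)\le3(6+2\ln n)\big(h_P(S)^2+2K\ln(2n)/n\big).$$
By Equation 4, $h_P(S)^2>n^{-2/3}\ge N^{-2/3}$, which exceeds $\lambda^2$ for large $N$.

Suppose instead that the leaf receives $N$ examples. By event 2, every empirical separation is then within
$$e=2\sqrt{2K\ln\ln N/(aN)}=o(\lambda)$$
of the true one. Some test has empirical separation at least $\kappa\lambda-e>0$, so the leaf splits by (P3). The chosen test $S$ maximizes the empirical gain, so Lemma 1 gives
$$h_P(S)\ge\frac{\kappa\lambda-e}{\sqrt{6+2\ln(2/a)}}-e .$$
For large $N$ this is at least a constant times $\lambda$. ∎

The next lemma is the heart of the argument. It makes no assumption that any test has positive gain.

**Lemma 4** *For every $a\in(0,\frac12]$ there are $c>0$ and $N'$, depending only on $a,d$, with the following property. Suppose $N\ge N'$, $\pi_{\min}\ge a$, and $B$ is a test with $a\le P(X\in B)\le1-a$. Then the test $S$ chosen by the leaf satisfies*
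$$E\,I_P(S;B)\ge c\,\frac{\ln N}N .$$

**Proof.** Let $\theta=\sqrt a\,\lambda/2$ and $\kappa_1=a^{3/2}/8$. Let $c_1$ be the constant of Lemma 3 for $(a,\kappa_1)$, and let $\kappa_2=\min\{\kappa_1,c_1/2\}$. If some test has $h_P\ge\kappa_2\lambda$, the claim follows from Lemma 3, since $I_P(S;B)\ge G_P(S)\ge a^2h_P(S)^2$. We may therefore assume
$$h_P(S)<\kappa_2\lambda\quad\text{for all tests }S. \tag{5}$$
In particular, $a/2\le P^1(B)\le1-a/2$ for large $N$.

*Planting a signal.* Let $P'=P^1(\cdot\mid B)$. Define $Q$ to have the same class probabilities as $P$, with
$$Q^0=P^0,\qquad Q^1=(1-\theta)P^1+\theta P'.$$
Then $Q^1(B)-P^1(B)\ge a\theta/2=2\kappa_1\lambda$, so $h_Q(B)\ge\kappa_1\lambda$ by Equation 5. Let $\mathcal E$ be the event that the leaf splits within its first $N$ examples on a test $S$ with $h_Q(S)\ge c_1\lambda$. If the leaf is fed from $Q$, then $\mathcal E$ has probability at least $c_1$ by Lemma 3.

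*Noise can imitate the signal.* We have
$$E_P[(dQ/dP)^2]=1+\pi_1\theta^2\big(1/P^1(B)-1\big)\le1+\frac{2\theta^2}a=1+\frac{\ln N}{2N}.$$
The likelihood ratio of $N$ examples thus has second moment at most $\sqrt N$. The event $\mathcal E$ depends only on those examples and the leaf's coin flips. By the Cauchy–Schwarz inequality, it has probability at least $c_1^2/\sqrt N$ when the leaf is fed from $P$.

*The chosen test is informative under $P$.* On $\mathcal E$, Equation 5 and the triangle inequality give
$$\rho(Q^1(S),P^1(S))\ge c_1\lambda/2\ge c_1\theta .$$
Let $p,p',q$ be the probabilities of one side of $S$ under $P^1,P',Q^1$. Then $p'\le2p/a$. If $p=0$ all three vanish, and otherwise
$$(\sqrt q-\sqrt p)^2\le\frac{\theta^2(p'-p)^2}p\le\frac{8\theta^2}a(\sqrt{p'}-\sqrt p)^2 .$$
Summing over the two sides shows that $\rho(P'(S),P^1(S))^2\ge ac_1^2/8$. Now $I_P(S;B)$ is at least the mutual information between $1_S(X)$ and $1_B(X)$ given $Y$. Keeping one term of the latter,
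$$I_P(S;B)\ge\pi_1P^1(B)\,\mathrm{KL}\big(P'(S)\|P^1(S)\big)\ge a^3c_1^2/16 .$$
Hence $E\,I_P(S;B)\ge a^3c_1^4/(16\sqrt N)$, which suffices because $\sqrt N\ge\ln N$. ∎

### 3.4 The Consistency Guarantee

**Theorem 1** *If Condition 1 holds, then for every $d$ and every $\mu$, with probability one, $\eta_t(x)\to\eta(x)$ for almost every $x$. In particular, $L_t^*\to L^*$ almost surely.*

**Proof.** Let $\mathcal F_\infty$ be generated by all the $\mathcal F_k$, and let $P_\infty$ be the conditional law of $(X,Y)$ given $\mathcal F_\infty$. By martingale convergence, $P_k(C)\to P_\infty(C)$ almost surely for each Borel set $C$. The path depends on $(X,Y)$ only through $X$, so
$$\eta_t(X)\to P_\infty(Y=1)=E[\eta(X)\mid\mathcal F_\infty].$$
This limit equals $\eta(X)$ when $X$ is constant under $P_\infty$. It also does when $Y$ is constant under $P_\infty$, since a $[0,1]$-valued variable with conditional mean 0 or 1 equals that mean. By Fubini's theorem and dominated convergence, it is enough to show that one of these two cases occurs almost surely.

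Suppose not. By countability, there are a proper subset $J$ of the attributes, a rational test $B_j$ on each attribute $j\notin J$, and $a>0$, such that the following event $\Omega\in\mathcal F_\infty$ has positive probability:

- the attributes in $J$ are constant under $P_\infty$; and
- $P_\infty(Y=1)$ and $P_\infty(X\in B_j)$, for all $j\notin J$, lie in $(a,1-a)$.

Almost surely on $\Omega$, the second statement also holds for $P_k$ when $k$ is large. Let $B$ be one of the $B_j$, and let $W=(1_B(X),Y)$.

**Case 1: $N_k\to\infty$.** On $\Omega$, Lemma 4 gives $I_k(B)\ge c(\ln N_k)/N_k$ for all large $k$. Together with Condition 1, this contradicts Equation 2.

**Case 2: $N_k=N$ for some fixed $N$ and infinitely many $k$.** Here $N$ may be tiny compared with $d$, and concentration is of no use. We proceed in three steps.

*The attributes in $J$ become independent of $W$.* Fix a value $w$, and let $r_k=P_k(W=w)$ for $k\le\infty$. Write $X_J$ for the attributes in $J$. For a Borel set $C$, the indicator of $\Omega\cap\{X_J\in C\}$ is almost surely equal to an $\mathcal F_\infty$-measurable variable. Splitting according to $\Omega$ therefore gives
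$$
\begin{aligned}
\big|P_k(X_J\in C,W=w)-P_k(X_J\in C)\,r_k\big|
&=\big|E[1_{X_J\in C}(1_{W=w}-r_k)\mid\mathcal F_k]\big|\\
&\le E[\,|r_\infty-r_k|\mid\mathcal F_k]+\Pr(\Omega^c\mid\mathcal F_k).
\end{aligned}
$$
The square of the first term is at most $E[r_\infty^2\mid\mathcal F_k]-r_k^2$, which tends to 0. The second term tends to 0 on $\Omega$. Neither depends on $C$, which we may let range over a countable generating algebra. So, almost surely on $\Omega$, the total variation distance between the law of $(X_J,W)$ under $P_k$ and the product of its marginals tends to 0.

*The attributes in $J$ sometimes lose.* A $2\times2$ probability table with positive margins is positive on one of its two diagonals. On $\Omega$ there is thus a bit $z$ such that $w_0=(z,0)$ and $w_1=(1-z,1)$ both have positive probability under $P_\infty$. Consider the following event for the first $N$ draws from $P_k$:

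1. In every attribute in $J$, the third example lies weakly between the first two.
2. The third example has $W=w_1$, and all the others have $W=w_0$.

Erdős and Szekeres (1935) showed that any $m^2+1$ real numbers contain a weakly monotone subsequence of length $m+1$. Applying this once per attribute, any $\Lambda=2^{2^d}+1$ points of $\mathbb R^d$ contain three that are monotone in every attribute. By exchangeability, requirement 1 has probability at least $\binom\Lambda3^{-1}$ under any distribution. The previous step then shows that, on $\Omega$, the probability of the whole event is at least some $\beta>0$ for all large $k$. (The value of $\beta$ may depend on the path, but not on $k$.)

On this event the first two examples share a class, so the leaf cannot split before the third. For $3\le n\le N$, the test $B$ separates the classes perfectly. If $N_k=N$, the leaf therefore splits by time $N$, on a test that isolates the third example. By requirement 1, that test is not on an attribute in $J$.

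*Such a split makes progress.* Let $b=\beta/(4dN)$. The union of all sides of $P_k$-probability less than $b$ has probability at most $2db$, so the $N$ examples avoid it except with probability $\beta/2$. By (P1), with probability at least $\beta/2$ the test $S_k$ is on some attribute $j\notin J$ and both its sides have probability at least $b$.

In that case one of $S_k$ and $B_j$ contains the other, so their indicators have covariance at least $ab$. Pinsker's inequality gives $I_{P_k}(S_k;B_j)\ge2a^2b^2$. Thus, on $\Omega$, we have $\sum_{j\notin J}I_k(B_j)\ge\beta a^2b^2$ for infinitely many $k$. This contradicts Equation 2, and the theorem follows. ∎

Theorem 1 covers the original setting of constant $\delta$ and $\tau$, in any dimension. It also covers $\delta_k=\delta4^{-k}$ with constant $\tau$. There the confidence parameters sum to at most $2\delta$ over the entire infinite tree, while $N_k$ grows only linearly.

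## 4. Late Ties Can Be Fatal

We now show that Condition 1 cannot be weakened. The idea of distracting a greedy tree from a checkerboard with alternating stripes is due to Biau et al. (2008). The task here is to tune the stripes so that they defeat sampling noise at every depth, right up to the boundary set by Theorem 1.

**Theorem 2** *Suppose $N_k$ is nondecreasing, $\sum_k(\ln N_k)/N_k<\infty$, and $d\ge4$. For every $\xi>0$ there is a distribution with $L^*=0$ such that, with positive probability, $L_t^*\ge(1-\xi)/2$ for all $t$. On the same distribution, $DT_*$ cut off at any depth has error at least $(1-\xi)/2$.*

**Proof.** We may assume $\xi\le10^{-4}$.

*The distribution.* The numbers $g_k=2\cdot10^6(\ln N_k)/N_k$ are nonincreasing and summable. Choose $b>0$ so small that $10\sum_i\min\{g_i,b\}\le\xi$, and let
$$p_j=\max_{i\le j}\;0.9^{\,j-i}\min\{g_i,b\}.$$
Then $0.9p_j\le p_{j+1}\le p_j$ and $\sum_jp_j\le\xi$. Also, $p_k\ge g_k$ for all large $k$.

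We use two variables, $U$ and $V$. *Stripe* $j\ge0$ has mass $p_j$; in it $U=2+2^{-j}$, $V$ is uniform on $\{0,1\}$, and $Y=j\bmod2$. The remaining mass forms the *core*, in which $(U,V)$ is uniform on $\{0,1\}^2$ and $Y=U\oplus V$. Clearly $L^*=0$. The attribute vector is $(U,U,V,V,0,\dots,0)$. Because of the duplication, $\hat G_1=\hat G_2$ at every check, so no leaf splits before its tie size.

Let $C_k$ consist of the core and the stripes $j\ge k$. Say that a depth-$k$ leaf containing exactly $C_k$ *peels* if it separates stripe $k$ from $C_{k+1}$. We claim that this has positive probability for every $k$, and probability at least $1-16/N_k$ for large $k$. Since $\sum_k1/N_k<\infty$, it follows that with positive probability the leaf containing the core peels at every depth. The core is then never divided, and any labeling of the leaves misclassifies half of it.

The first part of the claim is easy. With positive probability the first $N_k$ examples all have $V=0$ and come from stripes $k$ and $k+1$, with both represented. The leaf then has no choice but to peel.

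*True gains.* Let $P=\mu(\cdot\mid C_k)$, and let $s$ be the probability of stripe $k$ under $P$, so that $p_k\le s\le\xi$. For $\alpha,\beta\ge0$ define, with continuous extension at zero,
$$\psi(\alpha,\beta)=\alpha\ln\frac{2\alpha}{\alpha+\beta}+\beta\ln\frac{2\beta}{\alpha+\beta}.$$
From $\ln x\le x-1$ we obtain
$$\psi(\alpha,\beta)\le\frac{(\alpha-\beta)^2}{\alpha+\beta}\le2(\sqrt\alpha-\sqrt\beta)^2. \tag{6}$$
For a set $T$, let $\Psi(T)=\psi\big(P(X\in T,Y=0),P(X\in T,Y=1)\big)$. Then
$$G_P(S)=\Psi(S)+\Psi(S^c)-\Psi(\mathbb R^d),$$
so tests are ranked by the *score* $\Psi(S)+\Psi(S^c)$.

In any side of any test, the masses of the two classes differ by at most $s$. Indeed, the core contributes equally to both, and the stripes contribute an alternating sum of nonincreasing terms. Apart from null sets, there are three kinds of side:

- Stripe $k$ alone has $\Psi=s\ln2$.
- Stripes $k$ through $l$, where $k<l\le\infty$, have mass at least $1.9s$. By Equation 6, $\Psi\le s/1.9$.
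- A side containing at least half of the core has mass at least $1/3$. By Equation 6, $\Psi\le3s^2\le(0.02)^2s$.

Every test has a side of the third kind. Peeling therefore has strictly the highest true gain at every depth, which proves the statement about $DT_*$.

*Empirical gains.* Let $N=N_k$, with $k$ so large that $p_k\ge g_k$. Apply Lemma 2 with $u=4\ln N$ to the eight variables that equal $\pm U$ or $\pm V$ on one class and $+\infty$ on the other. Except with probability $16\log_2(2N)/N^2\le16/N$, the square root of the mass of each class in each side is estimated to within $2\sqrt{u/N}$.

Endres and Schindelin (2003) proved that $\sqrt\psi$ satisfies the triangle inequality on $[0,\infty)$. Combining this with Equation 6, every side $T$ has
$$\big|\sqrt{\hat\Psi(T)}-\sqrt{\Psi(T)}\big|\le\sqrt{32u/N}\le0.01\sqrt s .$$
A peeling test thus has empirical score at least $(\sqrt{\ln2}-0.01)^2s>0.67s$. Every other test, including one with an empty side, has empirical score at most
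$$(1.9^{-1/2}+0.01)^2s+(0.03)^2s<0.55s .$$
So the peeling tests have positive empirical gain and are the only maximizers. The leaf peels at its $N$th example, as claimed. ∎

As an example, take $\delta_k=\delta/(k+1)^2$ and $\tau_k=\tau/(k+1)^\alpha$ with $\alpha>0$. Then $(\ln N_k)/N_k$ is of order $k^{-2\alpha}$. For $d\ge4$, the structural error reaches the Bayes error on every distribution if and only if $\alpha\le1/2$.

## 5. Labeling the Leaves

Theorem 1 says that good labels exist, but they must still be estimated. VFDT labels a leaf with the majority class of its own sample, which need not grow as the tree deepens. We analyze this rule and a simple alternative.

With *inherited counts*, each leaf keeps two extra class counters. They start as copies of its parent's final counters and are incremented by the leaf's own examples. The leaf predicts the class with the larger counter. Split decisions are unchanged. Under either rule, equal counts may be resolved arbitrarily. Let $L(DT_t)$ be the error of the labeled tree.

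**Theorem 3** *Assume Condition 1, and let $d$ and $\mu$ be arbitrary.*

*(a) With inherited counts, $L(DT_t)\to L^*$ almost surely.*

*(b) With the original rule, and $n_*=\liminf_k\max\{\Delta n,\frac12\ln(1/\delta_k)\}$,*
$$\limsup_{t\to\infty}\frac1t\sum_{s<t}E\,L(DT_s)\le L^*+\frac5{\sqrt{n_*}}.$$

**Proof.** (a) Fix $x$. Let $Y'_i$ be the label of the $i$th example that arrives at the leaf then containing $x$, and let $e_i$ be the true probability of class 1 in that leaf. There are infinitely many such examples, since cells have positive mass. The inherited counters at $x$ count exactly the labels $Y'_1,Y'_2,\dots$ seen so far.

The variables $Y'_i-e_i$ are bounded martingale differences, so their averages tend to 0 almost surely. By Theorem 1, $e_i\to\eta(x)$ for almost every $x$. Hence, by Fubini's theorem, with probability one the inherited frequency of class 1 tends to $\eta(x)$ for almost every $x$. Dominated convergence gives the claim.

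(b) Let $\gamma_l$ be the absolute difference between the true class probabilities at node $l$. Charge $\gamma_l$ whenever an example arrives at a leaf $l$ that is labeled with its less probable class. The expected total charge up to time $t$ is $\sum_{s<t}E[L(DT_s)-L_s^*]$.

Fix $\gamma>0$. Nodes with $\gamma_l\le\gamma$ are charged at most $\gamma t$ in total. For any other node, condition on the history up to its creation. By Hoeffding's inequality, the majority of the next $n$ labels in its cell is wrong or tied with probability at most $e^{-n\gamma_l^2/2}$. Its expected lifetime charge is therefore at most
$$\gamma_l\sum_{n\ge0}e^{-n\gamma_l^2/2}\le\gamma_l(1+2/\gamma_l^2)\le3/\gamma .$$

A split requires $\epsilon<\ln2$, and so uses at least $\max\{\Delta n,\frac12\ln(1/\delta_k)\}$ examples. Each level of the tree is finite, so for any positive $n'<n_*$ there are at most $2t/n'+O(1)$ nodes at time $t$. The limit superior of the expected charge per example is thus at most $\gamma+6/(\gamma n')$. Take $\gamma=\sqrt{6/n'}$ and let $n'\to n_*$. Since $2\sqrt6<5$ and $E\,L_s^*\to L^*$, the bound follows. ∎

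Part (a) says that VFDT with constant parameters and inherited counts is strongly universally consistent. On the distributions of Theorem 2 its error tends to zero, while the tree it was built to imitate stays near chance level.

Part (b) and Theorem 2 together characterize the original labeling rule when $\delta_k\to0$, $N_k$ is nondecreasing and $d\ge4$. Its expected average error over the stream tends to $L^*$ for every distribution if and only if Condition 1 holds.

## 6. Related Work

### 6.1 Guarantees for Streaming Trees

Domingos and Hulten (2000) and Hulten et al. (2005) measure VFDT against $DT_*$, and Manapragada et al. (2018) revise splits in order to converge to it. Rutkowski et al. (2013) and Matuszyk et al. (2013) point out that the Hoeffding bound does not apply directly to information gain, and propose corrections. Amoukou et al. (2026) give anytime-valid split tests and prove that risk decreases monotonically. None of these results compares the limiting error with the Bayes error.

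Amoukou et al. also remark that the many splits of a Hoeffding tree should reduce its bias whatever their quality. Köbschall et al. (2026) explain the accuracy of fast-growing trees in a similar way. Theorem 2 shows that endless splitting is not enough by itself, and Theorem 1 supplies the condition under which the intuition is right.

Online tree learners that were known to be consistent build exploration into the algorithm. Denil et al. (2013) draw candidate attributes at random, use separate streams for structure and estimation, and assume a density. The Mondrian forests of Mourtada et al. (2017) split without looking at the labels.

### 6.2 Consistency of Greedy Trees

Devroye et al. (1996, Chapter 20) show that impurity-based splitting can be inconsistent, and recover consistency with other splitting rules. Biau and Devroye (2013) obtain consistent trees from purely local decisions, using median splits and nonatomic marginals. Results for the usual greedy criterion assume an additive model (Scornet et al., 2015; Klusowski and Tian, 2024) or a sufficient impurity decrease in every cell (Chi et al., 2022; Blum et al., 2023). Bladt and Lemvig (2026) treat honest trees whose cells shrink in a suitably regular way. Theorem 1 needs none of these assumptions, and allows atoms, singular distributions and deterministic choice among equal gains. We know of no earlier necessary and sufficient condition on the number of examples used per split.

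Several of our tools have familiar sources. Entropy is used as a potential for tree growth by Kearns and Mansour (1999), who assume that useful tests always exist. The change of measure in Lemma 4 is of the kind used in lower bounds for sequential decisions (Lai and Robbins, 1985), although here the unavoidable mistake is the desired outcome. In form, Condition 1 resembles Hajek's (1988) criterion for simulated annealing, which also fails when noise is removed too quickly.

## 7. Future Work

Our results are asymptotic. Exploration by noise can be very slow in high dimension, as the lower bounds of Tan et al. (2024) for batch trees suggest, and it would be useful to know which schedules give the best rates on smooth concepts.

Theorem 2 uses a monotone schedule, and duplicated attributes to rule out early splits. We have not determined the exact condition for non-monotone schedules or for $d\le3$. Other open cases are problems with more than two classes, and the memory-saving devices of the full VFDT system, namely its cap on stored thresholds and its deactivation of leaves.

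## 8. Conclusion

We asked whether a Hoeffding tree that runs forever learns every concept. Its structure becomes Bayes-optimal on every distribution when $\sum_k(\ln N_k)/N_k$ diverges. For nondecreasing schedules and at least four attributes, it does so only then. The tie threshold was introduced to save time on decisions that seemed not to matter. It also preserves enough sampling noise for the tree to learn concepts that the greedy learner with infinite data cannot.
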